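# Optimal Finite Algorithms for Rank-1 Approximation of Large Gaussian Tensors by Projections and Slice SVDs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SeROAP algorithm of da Silva, Comon and de Almeida reduces an order-$N$ tensor to a matrix slice, computes one SVD of that slice, and ends with $N-2$ projections onto Kronecker vectors. We ask how much any adaptive algorithm can obtain from a given number of such steps. We answer for real or complex tensors with i.i.d. Gaussian entries and large comparable dimensions, when an SVD step accesses its slice through an arbitrary but bounded number of matrix–vector products. For every sequence of steps, the optimum is given to leading order by an explicit optimization problem, and SeROAP's order-reducing phase does not raise it. SeROAP, with normalized projections, attains the optimum for its own steps. For $n\times\cdots\times n$ tensors with $N\ge3$, the best $k$ steps capture the energy $(4(N-1)-\kappa/k+o(1/k))n$, and we determine $\kappa$ for both kinds of step. For these tensors and $k\to\infty$, one SVD is worth exactly $2+1/\lfloor (N-1)/2\rfloor$ projections, which is three for orders 3 and 4.**

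***Index Terms*—rank-1 approximation; random tensor; singular value decomposition; query complexity.**

## I. Introduction

Let $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_N}$, with $\mathbb K=\mathbb R$ or $\mathbb C$. For unit vectors $x_1,\dots,x_N$, the best multiple of $x_1\otimes\cdots\otimes x_N$ approximates $\mathcal T$ with squared error $\|\mathcal T\|^2-\lambda^2$, where
$$\lambda=|\langle\mathcal T,x_1\otimes\cdots\otimes x_N\rangle| .\tag{1}$$
We call $\lambda^2$ the captured energy. Maximizing it is NP-hard [2].

Many practical methods are assembled from two steps. The first contracts $\mathcal T$ with a Kronecker product of $N-1$ vectors, as in alternating least squares [4] and tensor Krylov recursions [6]. The second contracts $\mathcal T$ with $N-2$ vectors and takes the singular value decomposition (SVD) of the resulting slice, as in the alternating SVD [5]. SeROAP [1] uses both, after an order-reducing phase shared with the sequentially truncated higher-order SVD (ST-HOSVD) [3].

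In [1], SeROAP is compared with two other finite algorithms on random tensors. This suggests comparing it with *all* algorithms of the same budget. What is the best use of $k$ steps, and how many projections is an SVD worth?

The closest results come from spin glass theory. For real Gaussian $n\times\cdots\times n$ tensors, Huang and Sellke [7], [8] proved that the best energy of algorithms that are Lipschitz in the data is asymptotically $4(N-1)n$. For $N=3$ this is $8n$, while the best rank-1 approximation captures about $8.24n$ [11], [12]. Their threshold concerns an arbitrarily large number of steps, and does not give the optimum for a prescribed number. Lower bounds on the number of products are known for matrices [13], [14] and for recovering a planted signal [15], [16].

We determine the optimum for every prescribed sequence of steps, with no Lipschitz assumption (Theorems 1 and 2), and deduce that SeROAP attains it (Corollary 3). For equal dimensions, we find the sharp rate and constant at which the optimum approaches the Huang–Sellke threshold (Theorem 4). This gives the exchange rate between SVDs and projections (Corollary 5).

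Several ideas are borrowed. Our optimization problem is a discrete analogue, with one mode moving at a time, of the functional in [7]. Building a solution from orthogonal increments is due to Subag [9] and Montanari [10]. Gaussian conditioning is used as in [17], and the comparison of random frames with Gaussian matrices is in the spirit of [18].

## II. Algorithm Description

Throughout, $\mathcal T$ has i.i.d. standard Gaussian entries, circular if $\mathbb K=\mathbb C$. In asymptotic statements, $N\ge 3$ is fixed, $n\to\infty$, and each $I_j/n$ stays between positive constants.

We write $T_{(j)}$ for the mode-$j$ unfolding, and $e\otimes_j w$ for the tensor whose mode-$j$ unfolding is $ew^{\mathsf T}$. We put $x_{-j}=\bigotimes_{l\ne j}x_l$, and likewise $V_{-j}$ for subspaces. Orthogonal projectors are denoted by $\Pi$, and $\|\mathcal T\|_\sigma$ is the maximum of (1). Standard facts on nets, Gaussian concentration and extreme singular values can be found in [19].

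### A. ST-HOSVD and SeROAP

Number the modes in processing order and set $\mathcal S_1=\mathcal T$. For $j=1,\dots,N-2$, let $S_j$ be the $I_j\times M_j$ unfolding of $\mathcal S_j$, where $M_j=I_{j+1}\cdots I_N$. Let $u_j$ be a principal unit eigenvector of $G_j=S_jS_j^{\mathsf H}$, chosen as a function of $G_j$. Reshape $u_j^{\mathsf H}S_j$ into $\mathcal S_{j+1}$. We call this phase the *descent*.

Both algorithms take $x_{N-1},x_N$ from the principal singular pair of the matrix $\mathcal S_{N-1}$. ST-HOSVD keeps $x_j=u_j$ in the other modes. SeROAP takes $x_j$ to be the normalization of $S_j(x_{j+1}\otimes\cdots\otimes x_N)^*$, for $j=N-2,\dots,1$.

We always scale the output optimally, as in (1). The pseudocode in [1] does not renormalize its Kronecker vector between projections. This affects only the scale of the output, and only for $N\ge4$.

### B. Projections and SVD steps

A *projection along mode $j$* chooses a Kronecker vector $w=\bigotimes_{l\ne j}a_l$ and returns $T_{(j)}w^*$. An *algorithm* accesses $\mathcal T$ through projections and outputs unit vectors $x_1,\dots,x_N$. Its choices may be arbitrary measurable functions of earlier answers and of independent randomness. Its *schedule* is the list $\mathbf j=(j_1,\dots,j_m)$ of the modes that it uses.

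An *SVD step* fixes vectors in $N-2$ modes, which defines a matrix slice. It then multiplies this slice or its adjoint by any number of adaptively chosen vectors. This includes the Lanczos computation used in [1]. An SVD step is thus a block of projections along two modes.

The length of a block is arbitrary but independent of $n$. Returning to an old slice counts as a new step. After its descent, SeROAP performs one SVD of a slice and $N-2$ projections.

### C. Planned projections

Given a schedule and numbers $\alpha_t,\beta_t\ge0$ for $1\le t\le m$, put
$$q_j(t)=1-\sum_{s>t,\ j_s=j}\alpha_s^2,\qquad b_j(t)=\sum_{s\le t,\ j_s=j}\beta_s^2 .$$
We call $(\alpha,\beta)$ a *plan* if
$$q_j(0)\ge0,\qquad b_j(t)\le\prod_{l\ne j}q_l(t)\quad\text{for all }j,t.\tag{2}$$
The *value* of the schedule is
$$\Lambda(\mathbf j)=\max_{\text{plans}}\ \sum_{t=1}^m\sqrt{I_{j_t}}\;\alpha_t\beta_t .\tag{3}$$

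Algorithm 1 executes a plan. At a step with $j=j_t$ and $\beta_t>0$, it uses an auxiliary mode $l\neq j$ and the numbers
$$D_t=\prod_{i\ne j}q_i(t)-b_j(t-1)\ \ge\beta_t^2,\qquad \theta_t^2=\frac{D_t\,(D_t/\beta_t^2-1)}{\prod_{i\ne j,l}q_i(t)} .$$

> **Algorithm 1: planned projections**
>
> **Input:** $\mathcal T$, a schedule and a plan.
>
> For each mode $l$, choose a line $V_l\subset\mathbb K^{I_l}$ and $y_l\in V_l$ with $\|y_l\|^2=q_l(0)$.
>
> For $t=1,\dots,m$, with $j=j_t$:
> 1. If $\beta_t=0$, take any unit $e_t\perp V_j$ and go to 4.
> 2. Choose $l\ne j$ and a unit $e'\perp V_l$, and add $e'$ to $V_l$. Let $w_t$ be $y_{-j}$ with its factor $y_l$ replaced by $y_l+\theta_te'$.
> 3. Let $e_t$ be the normalized component of $T_{(j)}w_t^*$ orthogonal to $V_j$.
> 4. Add $e_t$ to $V_j$, and set $y_j\leftarrow y_j+\alpha_te_t$.
>
> **Output:** $x_l=y_l$ for $1\le l\le N$.

Within a block that uses two modes, we choose $l$ to be the other one. All products of the block then involve the same slice, so the block is one SVD step.

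## III. Theoretical Analysis

We first show that (3) is the optimum, up to an error that does not depend on the dimensions.

**Theorem 1.** *There is a constant $C$, depending only on $N$, such that for $m\ge1$ and $s\ge0$ each of the following holds with probability at least $1-2e^{-s^2/2}$.*

*(i) Any given algorithm with at most $m$ projections satisfies $\lambda\le\Lambda(\mathbf j)+C(\sqrt m+s)$, where $\mathbf j$ is the schedule that it actually follows.*

*(ii) For any given schedule of length $m<\min_j I_j$, Algorithm 1 with an optimal plan satisfies $\lambda\ge\Lambda(\mathbf j)-C(\sqrt m+s)$.*

*Proof.* We reveal more than the algorithm sees. We maintain subspaces $V_l\subset\mathbb K^{I_l}$, initially zero, and the span $W_j\subset V_{-j}$ of the Kronecker vectors used along mode $j$. The revealed part of $\mathcal T$ is its component in the orthogonal sum
$$U=\bigotimes_lV_l\ \oplus\ \bigoplus_j\,(V_j^\perp\otimes_jW_j).$$
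Given the history, the component in $U^\perp$ is standard Gaussian.

Adding a unit vector $e\perp V_l$ to $V_l$ adds the slab $e\otimes_lV_{-l}$ to $\bigotimes V_l$. Its part $e\otimes_lW_l$ is already revealed. Its part $e\otimes_l(V_{-l}\ominus W_l)$ is orthogonal to $U$, and we call the component of $\mathcal T$ there *fresh*.

At step $t$, with $j=j_t$, first enlarge the spaces $V_l$, $l\ne j$, to contain the factors of $w_t$. Let $\hat w_t$ be the normalized component of $w_t$ orthogonal to $W_j$. Since $V_j^\perp\otimes_j\hat w_t\perp U$, the vector
$$g_t=\Pi_{V_j^\perp}T_{(j)}\hat w_t^*$$
is conditionally standard Gaussian in $V_j^\perp$. Add $\hat w_t$ to $W_j$, and then $e_t=g_t/\|g_t\|$ to $V_j$. If $w_t\in W_j$ or $V_j^\perp=0$, the answer is already revealed, and we set $g_t,e_t,\hat w_t$ to zero. At the end, enlarge each $V_l$ to contain $x_l$. Then $\dim V_l\le m+1$.

Between steps, $\mathcal T$ has zero component in every $V_j^\perp\otimes_jW_j$. Its component in the final $\bigotimes V_l$ is therefore $\sum_tg_t\otimes_{j_t}\hat w_t+\mathcal R$, where $\mathcal R$ is the sum of the fresh components. Hence
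$$\langle\mathcal T,\otimes_lx_l\rangle=\sum_t\|g_t\|\,\langle e_t,x_{j_t}\rangle\langle\hat w_t,x_{-j_t}\rangle+\langle\mathcal R,\otimes_lx_l\rangle.\tag{4}$$

Write $\mathcal R$ in the orthonormal bases just built, padded with zeros, as an array in $(\mathbb K^{m+1})^{\otimes N}$. Different slabs occupy disjoint positions. For a fixed unit array $\mathcal C$, the quantity $\operatorname{Re}\langle\mathcal R,\mathcal C\rangle$ is thus a sum of conditionally Gaussian martingale increments with total conditional variance at most 1. It exceeds $y\ge0$ with probability at most $e^{-y^2/2}$.

Take a $1/(2N)$-net of the unit sphere in each mode, with at most $(1+4N)^{2m+2}$ points. The norm $\|\mathcal R\|_\sigma$ is at most twice the maximum over products of net points. So $\|\mathcal R\|_\sigma\le C(\sqrt m+s)$, except with probability $e^{-s^2/2}$.

Gaussian concentration gives $\|g_t\|\le\sqrt{I_{j_t}}+C(\sqrt m+s)$ for all $t$, except with probability $e^{-s^2/2}$. It gives the corresponding lower bound for the nonzero $g_t$, because $\dim V_j^\perp\ge I_j-m$ when $g_t$ is drawn. Also, every plan has $\sum_t\alpha_t\beta_t\le N$, by Cauchy–Schwarz in each mode. It remains to identify the coefficients in (4).

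(i) Set $\alpha_t=|\langle e_t,x_{j_t}\rangle|$ and $\beta_t=|\langle\hat w_t,x_{-j_t}\rangle|$. Consider the spaces $V_l$ at the end of step $t$. The later nonzero vectors $e_s$ of mode $l$ are orthonormal and orthogonal to $V_l$, so $0\le\|\Pi_{V_l}x_l\|^2\le q_l(t)$. The nonzero vectors $\hat w_s$ of mode $j$ with $s\le t$ are orthonormal in $V_{-j}$. Bessel's inequality gives
$$b_j(t)\le\|\Pi_{V_{-j}}x_{-j}\|^2\le\prod_{l\ne j}q_l(t).$$
Thus $(\alpha,\beta)$ is a plan, and (4) proves (i).

(ii) The same decomposition applies to the spaces $V_l$ of Algorithm 1, and its vectors $e_t$ are those above when $\beta_t>0$. We have $\|y_l\|^2=q_l(t)$ after step $t$, and $\langle e_t,x_{j_t}\rangle=\alpha_t$. Later increments of the $y_l$ do not change $\langle\hat w_t,y_{-j_t}\rangle$. We show by induction that this number is $\beta_t$.

By the induction hypothesis, $d=y_{-j}-\Pi_{W_j}y_{-j}$ has squared norm $D_t$. The component of $w_t$ orthogonal to $W_j$ is $d$ plus a vector that is orthogonal to $d$ and to $y_{-j}$ and has squared norm $D_t^2/\beta_t^2-D_t$. Hence $\langle\hat w_t,y_{-j}\rangle=D_t/(D_t/\beta_t)=\beta_t$. Now (4) proves (ii). □

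The descent is not made of projections, since it uses SVDs of whole unfoldings. The next result shows that it can be granted free of charge.

**Theorem 2.** *Fix $m$ and a processing order. Suppose that an algorithm is given $Z=(G_1,\dots,G_{N-2})$, and hence $u_1,\dots,u_{N-2}$, before making at most $m$ projections. Then for every $\delta>0$,*
$$\Pr\big(\lambda>\Lambda(\mathbf j)+\delta\sqrt n\,\big)\to0 .$$

*Proof.* *Step 1: the law of $\mathcal T$ given $Z$.* Write $S_j=A_jQ_j$ with $A_j=(G_j/M_j)^{1/2}$. The rows of $Q_j$ are orthogonal, with squared norm $M_j$.

By induction on $j$, the tensor $\mathcal S_j$ is spherically distributed given $G_1,\dots,G_{j-1}$, and $Q_j$ is a uniform frame independent of $G_1,\dots,G_j$. The later Gram matrices depend on $Q_j$ only through $u_j^{\mathsf H}Q_j=\mathcal S_{j+1}/\|A_j\|_2$. We obtain two facts.

- **(F1)** Given $Z$, the matrix $\mathcal S_{N-1}$ is uniform on a sphere. Given $Z$ and $\mathcal S_{j+1}$, in an orthonormal basis starting with $u_j$, the other rows of $Q_j$ form a uniform frame orthogonal to the first.
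- **(F2)** $\|A_j-\mathrm{Id}\|_2\to0$ in probability. This follows inductively from the bounds on Gaussian singular values, since $I_j/M_j\to0$ and $\|\mathcal S_{j+1}\|^2=M_j\|A_j\|_2^2$.

Fix $Z$ in a set of probability tending to 1 on which (F2) holds uniformly.

*Step 2: fixed subspaces.* Call a random vector in dimension $O(n)$ *tame* if, on each ball $\|y\|^2\le C'n$, its density is at most $e^{o(n)}$ times the standard Gaussian density. Linear bijections with singular values $1+o(1)$ preserve tameness.

We use the following estimate. Let $v$ be uniform on a sphere of squared radius $R^2=(1+o(1))M$ in a subspace $H\subset\mathbb K^M$ of codimension $O(n)$, where $M/n\to\infty$. Let $F\subset\mathbb K^M$ have dimension $O(n)$, with $\|\Pi_{H^\perp}\Pi_F\|_2=o(1)$. Then
$$\frac{\text{density of }\Pi_Fv\text{ at }y}{\text{standard Gaussian density at }y}\le e^{o(\dim F+\|y\|^2)}.\tag{5}$$
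Indeed, suppose first that $F\subset H$, with real dimensions $d$ and $D$. On the ball of radius $R$, the density is
$$\frac{\Gamma(D/2)}{\Gamma(\frac{D-d}2)(\pi R^2)^{d/2}}\Big(1-\frac{\|y\|^2}{R^2}\Big)^{\frac{D-d-2}2}\le\Big(\frac D{2\pi R^2}\Big)^{d/2}e^{-\frac{(D-d-2)\|y\|^2}{2R^2}},$$
which gives (5). In general, apply this to $F'=\Pi_HF$. We have $\Pi_Fv=\Pi_F\Pi_{F'}v$, and $\Pi_F:F'\to F$ has singular values $1+o(1)$.

Now fix subspaces $V_l$ of dimension $m+2$, with $u_l\in V_l$ for $l\le N-2$. Put
$$Y_j=\sum_{l\ge j}V_j\otimes\cdots\otimes V_{l-1}\otimes\mathbb K^{I_l}\otimes V_{l+1}\otimes\cdots\otimes V_N .$$
We claim that $\Pi_{Y_j}\mathcal S_j$ is tame given $Z$, uniformly in $Z$ and the $V_l$. For $j=N-1$ this is (5), and we proceed downward.

Let $F_0=\bigotimes_{l>j}V_l\subset Y_{j+1}$. By (F2), it suffices to treat the component of $Q_j$ in
$$(A_j\otimes\mathrm{Id})Y_j=(A_jV_j)\otimes Y_{j+1}+\mathbb K^{I_j}\otimes F_0 .$$
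Choose an orthonormal basis that starts with $u_j$ and whose first $m+2$ vectors span $A_jV_j$. This component then consists of the first $m+2$ rows projected on $Y_{j+1}$ and the other rows projected on $F_0$.

The first projected row is tame by induction. By (F1), each later row, given its predecessors, is uniform on a sphere in their orthogonal complement $H$. Its target space $F$ is contained in theirs. So if their projections have total squared norm at most $C'n$, then $\|\Pi_{H^\perp}\Pi_F\|_2^2\le C'n/M_j=o(1)$, and (5) applies. The target dimensions sum to $O(n)$, so multiplying the conditional bounds proves the claim.

The net argument of Theorem 1 gives $\|\mathcal T\|_\sigma^2\le C'n$ with probability tending to 1, for a suitable $C'$. Let $\mu$ be the law of $\mathcal T$ given $Z$, restricted to this event. On it,
$$\|\Pi_{Y_1}\mathcal T\|^2\le N(m+2)^{N-1}C'n.$$
Consequently, in every orthonormal basis of every such $Y_1$, the coordinates of $\mathcal T$ under $\mu$ have law at most $K\gamma_d$. Here $K=e^{o(n)}$, $d=\dim Y_1$, and $\gamma_d$ is the standard Gaussian measure on $\mathbb K^d$.

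*Step 3: adaptive subspaces.* Suppose that a finite measure $\mu$ satisfies this bound for every orthonormal $d$-tuple in some family. Then it satisfies the bound for any tuple that is chosen one vector at a time, as a function of earlier coordinates, and always ends in the family.

To see this, use induction on $d$, the case $d=0$ being trivial. The first vector is fixed. Disintegrate $\mu=\int\mu_y\,\gamma_1(dy)$ along its coordinate. For each fixed continuation in the family, the remaining coordinates under $\mu_y$ have law at most $K\gamma_{d-1}$ for almost every $y$. For almost every $y$, this holds for a countable dense set of continuations, and hence for all of them by weak continuity. Apply the induction hypothesis to $\mu_y$ and integrate.

Fix the internal randomness of the algorithm. The proof of Theorem 1 reads $\mathcal T$ along an adaptive orthonormal sequence. After enlarging the final $V_l$, we can complete this sequence to a basis of a space $Y_1$. The coordinates determine $\lambda$ and $\mathbf j$.

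Apply Theorem 1(i) to the same algorithm, with $Z$ held constant. It shows that $\{\lambda>\Lambda(\mathbf j)+\delta\sqrt n\}$ has $\gamma_d$-measure $e^{-\Omega(n)}$. Its $\mu$-measure is therefore at most $e^{o(n)-\Omega(n)}\to0$. □

**Corollary 3.** *In probability, the energies of ST-HOSVD and SeROAP satisfy*
$$\lambda_{\rm ST}^2=\big(\sqrt{I_{N-1}}+\sqrt{I_N}\big)^2+o(n),\qquad\lambda_{\rm Se}^2=\lambda_{\rm ST}^2+\sum_{j\le N-2}I_j+o(n).\tag{6}$$
*Any algorithm that is given the descent, and then makes one SVD step and $N-2$ projections in the same modes and order as SeROAP, captures at most $\lambda_{\rm Se}^2+o(n)$. If all $I_j=n$, this holds for any choice of the modes and of the order of these steps.*

*Proof.* Put $\lambda_j=|\langle\mathcal S_j,x_j\otimes\cdots\otimes x_N\rangle|$ for the SeROAP factors. By (F1) and (F2), $\mathcal S_{N-1}$ is distributed as a standard Gaussian matrix scaled by $1+o(1)$. This gives the formula for $\lambda_{\rm ST}=\lambda_{N-1}$.

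Let $w=x_{j+1}\otimes\cdots\otimes x_N$, which depends only on $\mathcal S_{j+1}$. In the eigenbasis of $G_j$, write the rows of $S_j$ as $\sigma_iv_i$ with unit $v_i$. Then
$$\lambda_j^2=\lambda_{j+1}^2+\sum_{i\ge2}\sigma_i^2|\langle v_i,w\rangle|^2 .$$
Here $\sigma_i^2=(1+o(1))M_j$, and $|\langle v_1,w\rangle|=\lambda_{j+1}/\sigma_1\to0$. By (F1), the other $v_i$ span a uniform subspace of $v_1^\perp$ of dimension $I_j-1$. The sum is therefore $(1+o(1))I_j$, which proves (6).

For optimality, split a schedule as $\mathbf j\mathbf j'$, and let $J$ be the set of modes in $\mathbf j'$. Take a plan, let $q_l$ be its values at the split, and put $P=\prod_lq_l$. Rescaling the first part to $\alpha_t/\sqrt{q_{j_t}}$ and $\beta_t\sqrt{q_{j_t}/P}$ gives a plan for $\mathbf j$. If $P=0$, that part has value zero by (2). Applying Cauchy–Schwarz to the second part gives
$$\Lambda(\mathbf j\mathbf j')\le\max_{q\in[0,1]^J}\Big\{\Lambda(\mathbf j)\prod_{l\in J}\sqrt{q_l}+\sum_{l\in J}\sqrt{I_l(1-q_l)}\Big\}.\tag{7}$$
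So an initial SVD step in modes $j,l$ has value at most $\sqrt{I_j}+\sqrt{I_l}$, and a projection along mode $l$ adds at most $I_l$ to $\Lambda^2$. Theorem 2 gives the first optimality claim.

Now let all $I_j=n$, and let the SVD step follow $i\ge1$ projections. By (7), after that step
$$\Lambda/\sqrt n\le\max_{0\le z\le1}\big(z\sqrt i+2\sqrt{1-z}\big)\le\sqrt i+1/\sqrt i\le\sqrt{i+4}.$$
Thus $\Lambda^2\le(N+2)n$ at the end in every case, which matches (6). □

From now on, all $I_j=n$. Let $E_1(k)$ be the maximum of $\Lambda^2/n$ over schedules of length $k$. Let $E_2(k)$ be its supremum over schedules made of $k$ blocks, each using at most two modes. Neither depends on $n$.

By Theorems 1 and 2, $E_1(k)n$ and $E_2(k)n$ are the optimal energies, to leading order, of $k$ projections and of $k$ SVD steps. This holds with or without the descent. The value $E_2(k)$ is approached by allowing longer blocks.

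**Theorem 4.** *Let $N\ge3$, $r\in\{1,2\}$ and $c_r=\sum_{d\ge1}(N-rd)_+$. As $k\to\infty$,*
$$E_r(k)=4(N-1)-\frac{\kappa_r}k+o\Big(\frac1k\Big),\qquad\kappa_r=\frac{16(N-2)\,c_r}N .$$

*Proof.* Put $a_*=(N-2)/(2\sqrt{N-1})$. We must show that the supremum of $v=\sum_t\alpha_t\beta_t$ is
$$2\sqrt{N-1}-(1+o(1))\frac{8a_*c_r}{Nk}.\tag{8}$$
For $r=1$, a block means a single projection.

*Step 1: a potential.* Shrinking all $\alpha_t$ slightly preserves (2), so we may assume that all $q_j(0)>0$. Interpolate $q_j$ and $b_j$ linearly in time. Only one mode moves during each step, so (2) holds at all times. Moreover,
$$v=\sum_j\int\sqrt{\dot q_j\dot b_j}\,dt.$$
Put $P=\prod_jq_j$ and $\rho_j=q_jb_j$. Then (2) reads $\rho_j\le P$.

Let $L(z)=\log\frac{1+\sqrt{1+z}}2$ and $z_*=a_*^{-2}$. The function $L$ is increasing and concave. The function $zL'(z)=\frac12\big(1-(1+z)^{-1/2}\big)$ is increasing and equals $1/N$ at $z_*$.

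For a parameter $a>0$, write $z=P/a^2$ and $\sigma_j=\sqrt{a^2+\rho_j}$, and define
$$\Psi=a\Big[2+\log\frac z{z_*}+NL(z_*)\Big]+\sum_j\Big[\sigma_j-a-aL\Big(\frac{\rho_j}{a^2}\Big)\Big].$$
Direct differentiation gives
$$\partial_t\Psi=\sum_j\Big[\frac{a+\sigma_j}{2q_j}\,\dot q_j+\frac{q_j}{2(a+\sigma_j)}\,\dot b_j\Big]\ge\sum_j\sqrt{\dot q_j\dot b_j},$$
$$\partial_a\Psi=\log\frac z{z_*}+NL(z_*)-\sum_jL\Big(\frac{z\rho_j}P\Big).\tag{9}$$

Let $a$ increase along the plan, with $z=z_*$ at both ends. Initially all $\rho_j=0$, so $\Psi\ge2a_*\sqrt{P(0)}$. Finally $P=1$ and $\rho_j\le1$. Since $\Psi$ increases with each $\rho_j$, its final value is at most
$$2a_*+N\big(\sqrt{a_*^2+1}-a_*\big)=2\sqrt{N-1}.$$
Therefore
$$2\sqrt{N-1}-v\ \ge\ 2a_*\sqrt{P(0)}+\int\partial_a\Psi\,da .\tag{10}$$
By (9), $\partial_a\Psi\ge0$ whenever $z=z_*$, that is, whenever $a=a_*\sqrt P$.

*Step 2: the cost of idle modes.* Fix small $\eta,\varepsilon>0$. If $P(0)\ge\eta$, take $a=a_*\sqrt P$ throughout. The loss (10) is then at least $2a_*\sqrt\eta$, which suffices for large $k$.

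Otherwise, take $a=a_*\sqrt P$ until $P=\eta$. Cut the remaining time at the ends of blocks, and at up to $\varepsilon^{-1}\log(1/\eta)$ further points. This gives $k'\le k+O_{\eta,\varepsilon}(1)$ pieces, with endpoint values $\eta=P_0\le\dots\le P_{k'}=1$ and
$$\Delta_i:=\log(P_i/P_{i-1})\le\varepsilon.$$
At most $r$ modes move in each piece. Set $\Delta_i=0$ for $i\le0$.

During piece $i$, hold $a=a_*\sqrt{P_{i-1}}$. At its end, raise $a$ to $a_*\sqrt{P_i}$. While $a$ is being raised, $0\le\log(z/z_*)\le\Delta_i$. Since $z_*L'(z_*)=1/N$, we have $\log(z/z_*)+NL(z_*)-NL(z)\ge-C\Delta_i^2$. Concavity of $L$ in (9) then gives
$$\partial_a\Psi\ge\frac1N\sum_j\Big(1-\frac{\rho_j}{P_i}\Big)-C\Delta_i^2 .$$

If mode $j$ was idle during the last $d\le\min(i,N)$ pieces, then $\rho_j\le P_{i-d}$. In that case
$$1-\rho_j/P_i\ge(1-N\varepsilon)(\Delta_i+\dots+\Delta_{i-d+1}).$$
For each such $d$, at least $N-rd$ modes were idle. Use the largest admissible $d$ for each mode, and absorb $C\Delta_i^2$ using $N-r\ge1$. This yields
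$$\partial_a\Psi\ge\frac{1-C\varepsilon}N\sum_{d\ge1}(N-rd)_+\Delta_{i-d+1}.$$

Put $\delta_i=P_i^{1/4}-P_{i-1}^{1/4}$ for $1\le i\le k'$, and $\delta_i=0$ otherwise. For $i'\le i$,
$$\sqrt{P_i}-\sqrt{P_{i-1}}\ge2e^{-\varepsilon/4}P_i^{1/4}\delta_i,\qquad\Delta_{i'}\ge4\delta_{i'}P_i^{-1/4}.$$
So the loss (10) is at least $(1-C\varepsilon)\frac{8a_*}NB(\delta,\delta)$, where
$$B(\delta,\delta)=\sum_i\sum_{d\ge1}(N-rd)_+\delta_i\delta_{i-d+1}=\frac{N-r}2\sum_i\delta_i^2+\frac12\sum_{i,i'}\big(N-r-r|i-i'|\big)_+\delta_i\delta_{i'} .$$

A triangle function is the autocorrelation of a box, so the symmetric form $B$ is positive semidefinite. Its entries are nonnegative and its rows sum to $c_r$. Let $\mathbf 1$ be the indicator of $\{1-N,\dots,k'+N\}$. Then $B(\delta,\mathbf 1)=c_r(1-\eta^{1/4})$ and $B(\mathbf 1,\mathbf 1)\le c_r(k'+2N)$. Cauchy–Schwarz gives
$$B(\delta,\delta)\ge\frac{c_r(1-\eta^{1/4})^2}{k'+2N}.$$
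Letting $k\to\infty$, and then $\eta,\varepsilon\to0$, proves the upper bound in (8).

*Step 3: a matching schedule.* Give each mode a real clock $\tau_j$. Place the clocks at distances $\lfloor i/r\rfloor/k$ behind the leading one, for $i=0,\dots,N-1$. In one block, move the $r$ last clocks linearly to the point $1/k$ ahead of the leader. This reproduces the configuration, shifted by $1/k$.

Since $\sum_i\lfloor i/r\rfloor=c_r$, no clock exceeds the mean by more than $c_r/(Nk)$ at the ends of a block. By linearity, the same holds during the block.

For $r=1$, each block is one projection. For $r=2$, replace the linear motion by a fine staircase that moves one clock at a time, each move being one projection. Given $\varepsilon>0$, we can thus ensure that at all times
$$\frac1{N-1}\sum_{l\ne j}\tau_l\ \ge\ \tau_j-\zeta+\frac\varepsilon{2k},\qquad\text{where }\ \zeta=\frac1k\Big(\frac{c_r}{N-1}+\varepsilon\Big).\tag{11}$$

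Let $s_0=k^{-2/3}$. Start with the last clock at $s_0$, and stop before the leader passes $1-s_0$. This takes at most $k$ blocks. For large $k$, every clock sweeps $[2s_0,1-2s_0]$.

*Step 4: a matching plan.* Fix an integer $\nu\ge2$, and put
$$f(s)=\frac{\nu s-s^\nu}{\nu-1},\qquad\varphi=f^{4/N},\qquad\psi=\varphi^{N-1}.$$
Let $\alpha_t^2$ and $\beta_t^2$ be the increments of $\varphi(\tau_j)$ and $\psi(\tau_j-\zeta)$ during move $t$. Then $q_j\ge\varphi(\tau_j)$ and $b_j\le\psi(\tau_j-\zeta)$.

The function $\ell=\log\varphi$ satisfies $|\ell''(s)|\le C_\nu\,\ell'(s)/\min(s,1-s)$, and the clocks are within $O(1/k)$ of each other. Taylor's formula at $s=\tau_j-\zeta$ and (11) give, for large $k$,
$$\sum_{l\ne j}\big(\ell(\tau_l)-\ell(s)\big)\ge\ell'(s)\Big(\frac{(N-1)\varepsilon}{2k}-O(k^{-4/3})\Big)\ge0 .$$
This proves (2). By Cauchy–Schwarz on each move,
$$v\ge N\int_{2s_0}^{1-2s_0}\sqrt{\varphi'(s)\,\psi'(s-\zeta)}\;ds .$$

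We have $N\sqrt{\varphi'\psi'}=2\sqrt{N-1}\,(f^2)'$, with $f(0)=f'(1)=0$ and $f(1)=1$. Without the shift $\zeta$, the right side would therefore be $2\sqrt{N-1}-O(k^{-4/3})$.

To account for the shift, note that $\sqrt{\varphi'(s)}\,(\sqrt{\psi'})'(\xi)$ is uniformly bounded for $s$ in the integration range and $\xi\in[s-\zeta,s]$. Near 0, its two factors are $O(s^{2/N-1/2})$ and $O(s^{1/2-2/N})$. Near 1, they are $O((1-s)^{1/2})$ and $O((1-\xi)^{-1/2})$. The mean value theorem and dominated convergence give
$$v\ge2\sqrt{N-1}-\zeta N\int_0^1\sqrt{\varphi'}\,\big(\sqrt{\psi'}\big)'\,ds-o(1/k).$$

With $\chi=\varphi^{N/2-1}$, the last integrand equals $\frac12\sqrt{N-1}\,[\chi'\varphi'+(\chi\varphi')']$. The function $\chi\varphi'=\frac2N(f^2)'$ vanishes at both ends, and $\chi'\varphi'=8(N-2)f'^2/N^2$. Hence
$$v\ge2\sqrt{N-1}-\zeta\,\frac{8a_*(N-1)}N\int_0^1f'^2\,ds-o(1/k).$$
Finally, $\int_0^1f'^2\le\max f'=\nu/(\nu-1)$. Letting $k\to\infty$, and then $\nu\to\infty$ and $\varepsilon\to0$, proves the lower bound in (8). □

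**Corollary 5.** *Let $N\ge3$, and let $k_r(\varepsilon)$ be the least $k$ with $E_r(k)\ge4(N-1)-\varepsilon$. Then*
$$\lim_{\varepsilon\to0}\frac{k_1(\varepsilon)}{k_2(\varepsilon)}=2+\frac1{\lfloor(N-1)/2\rfloor}.$$

*Proof.* The sequences $E_r$ are nondecreasing, so Theorem 4 gives $k_r(\varepsilon)\sim\kappa_r/\varepsilon$. The limit is $c_1/c_2$, where $c_1=N(N-1)/2$ and $c_2=\lfloor(N-1)^2/4\rfloor$. □

## IV. Numerical Values

Table I evaluates the formulas above for $n\times\cdots\times n$ tensors. No simulation is involved.

**TABLE I.** Leading-order energies, in units of $n$, and the constants of Theorem 4.

| $N$ | ST-HOSVD | SeROAP | Limit $k\to\infty$ | $\kappa_1$ | $\kappa_2$ | Projections per SVD |
|---|---|---|---|---|---|---|
| 3 | 4 | 5 | 8 | 16 | 16/3 | 3 |
| 4 | 4 | 6 | 12 | 48 | 16 | 3 |
| 5 | 4 | 7 | 16 | 96 | 192/5 | 5/2 |
| 6 | 4 | 8 | 20 | 160 | 64 | 5/2 |

For unequal dimensions, (6) reads
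$$\lambda_{\rm Se}^2=\sum_jI_j+2\sqrt{I_{N-1}I_N}+o(n).$$
SeROAP should therefore process the two largest modes last. For an $n\times4n\times4n$ tensor this captures $17n$, against $13n$ for the reverse order.

## V. Discussion on the Order of the Tensor

Matrices behave differently. For $N=2$, alternate the two modes and take $\beta_t=\alpha_{t-1}$, with $\alpha_t\propto\sin\frac{(t+1)\pi}{k+2}$ and $q_2(0)=\alpha_0^2$. This plan gives $E_1(k)\ge4\cos^2\frac\pi{k+2}$, so the gap to the limit 4 is $O(k^{-2})$, as for the Lanczos method. Theorem 4 shows that no algorithm in our model has this acceleration when $N\ge3$. The obstruction is the cost of idle modes, whose coefficient $a_*$ vanishes only at $N=2$.

For high orders, [1] reports that the projections introduce substantial errors when $N\ge5$. With normalized projections, this does not occur on large Gaussian tensors. By (6), the lead of SeROAP over ST-HOSVD is $(N-2)n+o(n)$, which grows with the order.

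The upper bounds cover one initial descent, followed by projections and SVD steps as defined in Section II-B. They do not cover further SVDs of whole unfoldings, free reuse of stored slices, or non-Gaussian entries such as the uniform ones tested in [1].

## VI. Conclusions

On large Gaussian tensors, the best energy obtainable from a given sequence of projections and SVD steps is determined by (3), and Algorithm 1 attains it to leading order. The descent does not change this value, and SeROAP is optimal for its own budget. For equal dimensions and $N\ge3$, longer algorithms approach $4(N-1)n$ at the exact rate $\kappa_r/k$. In that regime one SVD replaces three projections at orders 3 and 4, and the ratio decreases to two as the order grows.
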